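# A Short Proof of the Rounding Guarantee for Stochastic Optimal Transport Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic optimal transport (OT) map can be estimated by rounding the source samples to a grid and solving one discrete OT problem. Nietert and Goldfeld showed that this estimator has transportation error $\widetilde O(n^{-1/(d+2p)})$ when the target is sub-Gaussian and the source has $2p$ moments, with no regularity assumption on an optimal map. Their proof uses a stability theory for the error functional, a partition into dyadic shells, and a multiscale convergence theorem for empirical measures. This note proves the whole theorem, including its running time, without these tools. One weighted sum of histogram errors controls both parts of the transportation error, and Cauchy–Schwarz bounds that sum. The only non-elementary result used is the running time of a discrete OT solver. A short extension removes the logarithmic factor and allows a target with only $2p$ moments.

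## 1 Introduction

Optimal transport seeks the cheapest way to move a source distribution $\mu$ on $\mathbb R^d$ onto a target $\nu$. When mass must be split, the solution is a Markov kernel $\kappa=(\kappa_x)_x$, also called a stochastic map. For $p\ge1$, write

$$
\mathsf C_p(\kappa;\mu):=\Big(\iint\|x-y\|^p\,d\kappa_x(y)\,d\mu(x)\Big)^{1/p},\qquad \kappa_\sharp\mu:=\int\kappa_x\,d\mu(x).
$$

The Wasserstein distance $\mathsf W_p(\mu,\nu)$ is the minimum of $\mathsf C_p(\kappa;\mu)$ subject to $\kappa_\sharp\mu=\nu$. Nietert and Goldfeld (2025), cited below as [NG], score an arbitrary kernel by its *transportation error*

$$
\mathcal E_p(\kappa;\mu,\nu):=\underbrace{\big[\mathsf C_p(\kappa;\mu)-\mathsf W_p(\mu,\nu)\big]_+}_{\text{optimality gap}}+\underbrace{\mathsf W_p(\kappa_\sharp\mu,\nu)}_{\text{feasibility gap}}.
$$

Their main result [NG, Theorem 2] concerns a rounding estimator built from $n$ samples of each distribution, with $\nu$ sub-Gaussian. It makes three claims:

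- A cubic grid gives risk $\widetilde O_{p,d}(n^{-1/(d+2p)})$ when $\mu$ is sub-Gaussian.
- A non-uniform partition gives the same rate when $\mu$ has only $2p$ moments.
- An entropic OT solver computes the estimator in time $O((C_\infty+d)n^{2+o_d(1)})$, where $C_\infty$ is the largest distance between a source sample and a target sample.

### 1.1 A Direct Analysis of Rounding and Contributions

The longest step in [NG] shows that a near-optimal kernel stays near-optimal under a total variation (TV) perturbation of the source. That argument restricts the plan to the mass shared by the two sources and proves that the restriction is still near-optimal. It then compares the restriction with a piece of an optimal plan for the perturbed source.

This step becomes unnecessary once the error in each cell is weighted by the cost of moving its mass through the origin. For a fixed kernel, both $\mathsf C_p^p$ and the pushforward are linear in the cell probabilities, so the weighted error controls them directly. Section 2 turns this into a bound on $\mathcal E_p$ that holds for every sample. Section 3 deduces the theorem, with the following changes to the proof.

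| Step | In [NG] | Here |
|---|---|---|
| Empirical to population error | TV stability via restricted plans, with lemmas for composition and for the target | Linearity and the triangle inequality |
| Heavy-tailed source | Dilated Voronoi partitions, summed over dyadic shells | One finite grid, given by a formula |
| Bound on $\mathsf W_p(\nu,\hat\nu_n)$ | The multiscale theorem of Lei (2020) | The grid estimate already proved for the source |

Section 4, which the theorem does not need, extends the rate to heavy-tailed targets.

**Related work.** The error functional, the estimator, the theorem, and the idea of enlarging cells away from the origin are due to [NG]. We know of no other proof of their theorem. Earlier work on map estimation, such as Hütter and Rigollet (2021) and Manole et al. (2024), measures $L^2$ error to a regular Brenier map. Balakrishnan (2026) studies the estimation of any valid transport map from a known source, without regard to cost.

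The tools below are classical. Fact 1 is the weighted TV bound of Villani (2009, Theorem 6.15). Horowitz and Karandikar (1994) combined such a bound with smoothing and a weighted Cauchy–Schwarz inequality to obtain the rate $n^{-1/(d+4)}$ for empirical measures in $\mathsf W_2$. Our estimate for cubes is a discrete form of their computation. Bobrutsky and Moscovich (2025) use weighted TV to correct the marginals of approximate couplings. The non-uniform grid is a compander in the sense of Bennett (1948). What this note adds is that these tools suffice for the data-dependent kernel, with no stability theory for $\mathcal E_p$.

### 1.2 Preliminaries

**Notation.** Let $\|\cdot\|$ be the Euclidean norm and $\langle x\rangle:=1+\|x\|$. As in [NG], the law of $X$ is 1-sub-Gaussian if $\mathbb E e^{\|X\|^2}\le2$. Each moment of such a law is bounded by a constant depending only on its order. Subscripts on $\lesssim$ list the parameters on which the constant depends, $\widetilde O$ hides logarithms, and $o_d(1)$ vanishes as $d\to\infty$ with $p$ fixed.

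Fix $n\ge3$ and i.i.d. samples $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$, with empirical measures $\hat\mu_n$ and $\hat\nu_n$. Set

$$
h:=n^{-1/(d+2p)},\qquad\text{so that}\qquad h^{-d}/n=h^{2p}.
$$

**The rounding estimator.** Take a countable Borel partition of $\mathbb R^d$ and a center in each cell. Let $r$ send each point to the center of its cell. Sums over $c$ run over the centers. Given an accuracy $\delta\ge0$, the estimator of [NG] has three steps.

1. Form $\mu_n':=r_\sharp\hat\mu_n$.
2. Choose any kernel $\bar\kappa$ from the centers to $\{Y_1,\dots,Y_n\}$ with $\bar\kappa_\sharp\mu_n'=\hat\nu_n$ and $\mathsf C_p(\bar\kappa;\mu_n')^p\le\mathsf W_p(\mu_n',\hat\nu_n)^p+\delta$.
3. Output the kernel $\hat\kappa_n$ with $(\hat\kappa_n)_x:=\bar\kappa_{r(x)}$.

The choice in Step 2 is measurable in the data and is arbitrary on cells that contain no sample. ([NG] also list a trimming radius, which these steps do not use.)

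**Statistical distances and solvers.** We use two standard facts.

**Fact 1** (Weighted TV comparison). *For probability measures $\alpha,\beta$ on $\mathbb R^d$,*

$$
\mathsf W_p(\alpha,\beta)\le2\Big(\int\|z\|^p\,d|\alpha-\beta|(z)\Big)^{1/p}.
$$

*Proof.* Leave $\alpha\wedge\beta$ in place, couple $(\alpha-\beta)_+$ with $(\beta-\alpha)_+$ in any way, and use $\|z-z'\|^p\le2^p(\|z\|^p+\|z'\|^p)$. ∎

**Fact 2** (Entropic solver; Li et al., 2023, Theorem 1). *Consider an $n\times n$ transport problem with costs in $[0,L]$, and let $\delta>0$. An entropy-regularized first-order method returns an exactly feasible plan with cost within $\delta$ of the optimum in $\widetilde O(n^2(1+L/\delta))$ operations.*

Fact 2 is used only for the running time.

## 2 A Basic Inequality for the Error Functional

Let $\mu':=r_\sharp\mu$, and let $e_c:=|\mu'(c)-\mu_n'(c)|$ be the sampling error of the cell with center $c$. Define the rounding error and the weighted histogram error by

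$$
B_r(\mu):=\|r-\mathrm{Id}\|_{L^p(\mu)},\qquad V_r(\mu):=\Big(\sum_c\langle c\rangle^pe_c\Big)^{1/p}.
$$

Define $B_r(\nu)$ and $V_r(\nu)$ in the same way from $\nu$ and its sample.

**Lemma 1** (Error decomposition). *Let $\mu,\nu$ have finite $p$th moments, and set*

$$
\Delta:=\Big(\sum_ce_c\int(\|c\|+\|y\|)^p\,d\bar\kappa_c(y)\Big)^{1/p}.
$$

*Then, for every sample,*

$$
\mathcal E_p(\hat\kappa_n;\mu,\nu)\le\delta^{1/p}+2B_r(\mu)+5\Delta+2\,\mathsf W_p(\nu,\hat\nu_n).
$$

*Moreover, $\Delta\le(1+D)V_r(\mu)$, where $D:=\max_j\|Y_j\|$.*

The proof is in Appendix A. Replacing $\mu_n'$ by $\mu'$ moves the source, its image under $\bar\kappa$, and the cost by at most $2\Delta$ each. Since the bound holds sample by sample, both $\bar\kappa$ and $\delta$ may depend on the data.

## 3 Finite-Sample Risk and Computation

**A warped grid.** For a heavy-tailed source, we pull back a uniform grid on $(-1,1)$ through $t\mapsto t/(1+|t|)$. Let $m\ge1$ be the largest integer with $2m-1\le1/h$, and set

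$$
q(t):=\operatorname{sign}(t)\,\frac{k}{m-k},\qquad k:=\Big\lfloor\frac{m|t|}{1+|t|}\Big\rfloor\in\{0,\dots,m-1\}.
$$

Apply $q$ to vectors coordinatewise. Since $q\circ q=q$, this is the rounding map of a partition. It has $(2m-1)^d\le h^{-d}$ cells.

**Theorem 1** (Rounding estimator; [NG, Theorem 2]). *Let $\nu$ be 1-sub-Gaussian, and assume one of the following.*

*(a) $\mu$ is 1-sub-Gaussian, and $r$ rounds to the regular partition into cubes of side $h$, with any choice of centers.*

*(b) $\mathbb E_\mu\|X\|^{2p}\le1$, and $r=q$.*

*Solve Step 2 to accuracy $\delta=h^p$, or only to the coarser accuracy $\delta_n:=(h+h^2M)^p$, where $M:=\max_{i,j}\|r(X_i)-Y_j\|$. Then*

$$
\mathbb E\,\mathcal E_p(\hat\kappa_n;\mu,\nu)\lesssim_{p,d}n^{-1/(d+2p)}\sqrt{\log n}.
$$

*At accuracy $\delta_n$, the estimator is computed with one call to an entropic solver, in time $O(dn^2)+\widetilde O(n^{2+2p/(d+2p)})$ for every sample. In particular, the time is $O((C_\infty+d)n^{2+o_d(1)})$.*

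The proof, in Appendix B, combines Lemma 1 with the following estimate.

**Lemma 2** (Grid errors).

*(a) Under assumption (a) of Theorem 1, $B_r(\mu)\le\sqrt d\,h$ and $\|V_r(\mu)\|_{L^{2p}}\lesssim_{p,d}h$.*

*(b) If $\mathbb E_\mu\|X\|^{2p}\le\sigma^{2p}$, then $B_q(\mu)\le6(\sqrt d+\sigma^2)h$ and $\|V_q(\mu)\|_{L^{2p}}\le(1+\sigma)h$.*

Part (b), applied to $\nu$, also gives $\mathbb E\,\mathsf W_p(\nu,\hat\nu_n)\lesssim_{p,d}h$. Every term in Lemma 1 is then of order $h$, apart from the factor $1+D$, which contributes $\sqrt{\log n}$.

**Remark 1** (The two accuracies). Neither accuracy requires knowledge of $\mu$ or $\nu$. The choice in [NG] is $\delta=h^p$, for which Fact 2 gives solver time $\widetilde O((1+M^p)n^{2+p/(d+2p)})$. The factor $M^p$ is the largest cost, whereas $C_\infty$ is a distance. The accuracy $\delta_n$ removes this factor and so gives the stated time bound for every $p$.

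## 4 Improved Guarantees for Heavy-Tailed Targets

Theorem 1 allows an empty cell to be sent to the most distant target sample. With a natural default on empty cells, the logarithm and the sub-Gaussian assumption can both be dropped.

**Proposition 1** (Moment assumptions only). *Suppose $\mathbb E_\mu\|X\|^{2p}\le1$ and $\mathbb E_\nu\|Y\|^{2p}\le1$. Take $r=q$ and $\delta=h^p$, and set $\bar\kappa_c=\hat\nu_n$ whenever $\mu_n'(c)=0$. Then*

$$
\mathbb E\,\mathcal E_p(\hat\kappa_n;\mu,\nu)\le106\sqrt d\;n^{-1/(d+2p)}.
$$

The proof, in Appendix C, changes only the estimate of $\Delta$. It uses the constraint $\bar\kappa_\sharp\mu_n'=\hat\nu_n$ in place of the bound $\|y\|\le D$.

## 5 Discussion

The rounding guarantee follows from linearity, the triangle inequality, and the variance of a binomial count. The argument bypasses the TV stability lemma of [NG] and does not reprove it. That lemma has no weight on the source, which matters for their results on adversarial outliers. It also lets their appendix work with $p+1$ source moments, whereas our proof uses the $2p$ moments assumed in their theorem. We do not address the gap between $n^{-1/(d+2p)}$ and the lower bound $n^{-1/\max\{d,2p\}}$ noted in [NG].

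## A Proofs for Section 2

### A.1 Proof of Lemma 1

Write $B=B_r(\mu)$. We have

$$
\mathsf C_p(\bar\kappa;\mu')^p\le\mathsf C_p(\bar\kappa;\mu_n')^p+\Delta^p,\qquad
\mathsf W_p(\mu',\mu_n')\le2\Delta,\qquad
\mathsf W_p(\bar\kappa_\sharp\mu',\hat\nu_n)\le2\Delta.\tag{1}
$$

The first bound holds because $\mathsf C_p^p$ is linear in the source and $\|c-y\|\le\|c\|+\|y\|$. The second is Fact 1. So is the third, since $|\bar\kappa_\sharp\mu'-\bar\kappa_\sharp\mu_n'|\le\sum_ce_c\bar\kappa_c$.

Because $(\hat\kappa_n)_\sharp\mu=\bar\kappa_\sharp\mu'$, the feasibility gap is at most $2\Delta+\mathsf W_p(\nu,\hat\nu_n)$. For the optimality gap,

$$
\begin{aligned}
\mathsf C_p(\hat\kappa_n;\mu)
&\le B+\mathsf C_p(\bar\kappa;\mu') &&\text{(Minkowski)}\\
&\le B+\Delta+\delta^{1/p}+\mathsf W_p(\mu_n',\hat\nu_n) &&\text{(by (1) and Step 2)}\\
&\le2B+3\Delta+\delta^{1/p}+\mathsf W_p(\mu,\nu)+\mathsf W_p(\nu,\hat\nu_n).
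\end{aligned}
$$

The last line is the triangle inequality along $\mu_n',\mu',\mu,\nu,\hat\nu_n$, using (1) and $\mathsf W_p(\mu',\mu)\le B$. Adding the two gaps proves the first claim. The second follows from $\|c\|+\|Y_j\|\le(1+D)\langle c\rangle$. ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 2

Each cell count is binomial, so $\|e_c\|_{L^2}\le\sqrt{\mu'(c)/n}$. For any $s\ge0$, the $L^2$ triangle inequality and Cauchy–Schwarz give

$$
\mathbb E\big[V_r(\mu)^{2p}\big]\le\frac1n\Big(\sum_c\langle c\rangle^p\sqrt{\mu'(c)}\Big)^2
\le\frac1n\Big(\sum_c\langle c\rangle^{-s}\Big)\,\mathbb E_\mu\big[\langle r(X)\rangle^{2p+s}\big].\tag{2}
$$

**(a)** We have $\|x-r(x)\|\le\sqrt d\,h$, which bounds $B_r(\mu)$. It also shows that $\langle x\rangle$ and $\langle r(x)\rangle$ agree up to a factor $1+\sqrt d$. Take $s=d+1$ in (2). The moment there is $O_{p,d}(1)$, and

$$
\sum_c\langle c\rangle^{-d-1}=h^{-d}\int_{\mathbb R^d}\langle r(x)\rangle^{-d-1}dx\lesssim_dh^{-d}.
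$$

Hence (2) is $O_{p,d}(h^{-d}/n)=O_{p,d}(h^{2p})$.

**(b)** For $t\ge0$, the definition of $q$ gives

$$
\frac{t-q(t)}{(1+t)(1+q(t))}=\frac t{1+t}-\frac km\in\Big[0,\frac1m\Big).
$$

Also $1/m\le3h$, because $3m\ge2m+1>1/h$. Thus $0\le t-q(t)\le3h(1+t)^2\le6h(1+t^2)$. Applying this to the absolute value of each coordinate yields

$$
\|q(x)\|\le\|x\|,\qquad\|x-q(x)\|\le6h\big(\sqrt d+\|x\|^2\big).
$$

The second inequality gives the bound on $B_q(\mu)$. There are at most $h^{-d}$ centers, so the first inequality and (2) with $s=0$ give $\mathbb E[V_q(\mu)^{2p}]\le h^{2p}(1+\sigma)^{2p}$. ∎

### B.2 Proof of Theorem 1

**Risk.** We bound the terms of Lemma 1 in expectation. Lemma 2 gives $B_r(\mu)\lesssim_dh$. By Jensen's inequality,

$$
\mathbb ED^2\le\log\mathbb Ee^{D^2}\le\log\sum_j\mathbb Ee^{\|Y_j\|^2}\le\log(2n).\tag{3}
$$

Therefore $\mathbb E\Delta\le\|1+D\|_{L^2}\|V_r(\mu)\|_{L^2}\lesssim_{p,d}h\sqrt{\log n}$, again by Lemma 2.

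For the target, use the triangle inequality along $\nu,\ q_\sharp\nu,\ q_\sharp\hat\nu_n,\ \hat\nu_n$. The first distance is at most $B_q(\nu)$. The second is at most $2V_q(\nu)$, by Fact 1. The third is at most $\|q-\mathrm{Id}\|_{L^p(\hat\nu_n)}$, whose mean is at most $B_q(\nu)$ by Jensen's inequality. Lemma 2(b), applied to $\nu$, now gives

$$
\mathbb E\,\mathsf W_p(\nu,\hat\nu_n)\le2B_q(\nu)+2\,\mathbb EV_q(\nu)\lesssim_{p,d}h.\tag{4}
$$

This proves the risk bound for $\delta=h^p$.

For the accuracy $\delta_n$, note that $M\le\max_i\|r(X_i)\|+D$. In case (a), this maximum has mean at most $\sqrt d+\sqrt{\log(2n)}$, as in (3). In case (b), it is at most $\sqrt d\,(m-1)\le\sqrt d/h$. So $\mathbb EM\lesssim_{p,d}1/h$, and $\mathbb E\,\delta_n^{1/p}=h+h^2\,\mathbb EM\lesssim_{p,d}h$, as needed.

**Computation.** Form the matrix of costs $\|r(X_i)-Y_j\|^p$ in time $O(dn^2)$. With uniform marginals, its optimal value is $\mathsf W_p(\mu_n',\hat\nu_n)^p$. Since $M^p/\delta_n\le h^{-2p}$, Fact 2 finds a $\delta_n$-optimal plan in time

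$$
\widetilde O(n^2h^{-2p})=\widetilde O\big(n^{2+2p/(d+2p)}\big).
$$

Add the rows that share a center and normalize them, in time $O(dn^2)$. Use $\hat\nu_n$ at all other centers. The resulting kernel satisfies Step 2. ∎

## C Proofs for Section 4

### C.1 Proof of Proposition 1

Set $v_c:=\int\|y\|^p\,d\bar\kappa_c(y)$ and $U:=\sum_ce_cv_c$. Minkowski's inequality gives $\Delta\le V_q(\mu)+U^{1/p}$. With $w_c:=\max\{\mu_n'(c),1/n\}$, Cauchy–Schwarz gives

$$
(\mathbb EU)^2\le\mathbb E\Big[\sum_cw_cv_c^2\Big]\cdot\mathbb E\Big[\sum_c\frac{e_c^2}{w_c}\Big].
$$

There are at most $h^{-d}\le n$ empty cells, so $\sum_cw_c\bar\kappa_c\le2\hat\nu_n$. Since $v_c^2\le\int\|y\|^{2p}\,d\bar\kappa_c$, the first factor is at most $2$.

For the second factor, fix a cell with $a:=\mu'(c)>0$; the other cells contribute zero. Let $N:=n\mu_n'(c)$ and $\lambda:=na$. Then

$$
\mathbb E\frac1{N+1}=\int_0^1(1-a+at)^n\,dt\le\min\{1,1/\lambda\}.
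$$

Writing $N-\lambda=(N+1)-(\lambda+1)$ and expanding,

$$
\mathbb E\frac{(N-\lambda)^2}{N+1}=(\lambda^2+2\lambda+1)\,\mathbb E\frac1{N+1}-(\lambda+1)\le(\lambda+3)-(\lambda+1)=2.
$$

Since $w_c\ge(N+1)/(2n)$, each cell contributes at most $4/n$. The second factor is therefore at most $4h^{2p}$, and $\mathbb EU^{1/p}\le(\sqrt8\,h^p)^{1/p}\le3h$.

Lemma 2(b) with $\sigma=1$, together with the first inequality in (4), now gives

$$
\mathbb E\Delta\le5h,\qquad B_q(\mu)\le12\sqrt d\,h,\qquad\mathbb E\,\mathsf W_p(\nu,\hat\nu_n)\le(24\sqrt d+4)h.
$$

By Lemma 1, the risk is at most $(72\sqrt d+34)h\le106\sqrt d\,h$. ∎
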